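# Optimal Private SCO for Shared Heavy-Tailed Records via Averaged Clipping of Overlapping Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged clipping clips the mean of a batch of gradients once, so it hides the entire batch and not just one record. We ask whether this survives when the batches to be hidden overlap, as they do when a record has several owners. Let $n$ i.i.d. records be shared among users in an arbitrary private pattern, each user owning at most $k$. For Lipschitz convex losses we protect everything a user owns with excess risk $\tilde O(1/\sqrt n+\sqrt{kd}/(n\epsilon))$. This rate is optimal even for disjoint users. The best previous bound, for two owners per record, has $k$ in place of $\sqrt k$. For heavy-tailed gradients of bounded variance, users with up to about $n\epsilon/\sqrt d$ records are protected at the optimal rate for a single record. The algorithm takes quasi-polynomial time for constant $\epsilon$. With at most $r$ owners per record, a second algorithm takes polynomial time for fixed $r$ and loses a factor $(r\log(1/\delta)/\epsilon)^{O(r)}$.

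## 1 Introduction

Differentially private stochastic convex optimization (DP-SCO) uses $n$ independent samples to solve
$$\min_{x\in\mathcal X}f(x),\qquad f(x)=\mathbb E_\xi[f(x,\xi)],\qquad \mathcal X\subset\mathbb R^d,\tag{1}$$
under an $(\epsilon,\delta)$-privacy constraint. Throughout, $\rho=\sqrt d/(n\epsilon)$.

For heavy-tailed gradients, Jin et al. (2022) proposed AClip, which averages a batch, clips the average once, and then adds Gaussian noise. Its sensitivity is the same whether one record of the batch changes or all of them do. Moreover, $k$ centered gradients have a sum of norm about $\sqrt k$, so hiding them together costs a factor $\sqrt k$ rather than $k$. The same cancellation underlies user-level privacy for *disjoint* users (Levy et al., 2021; Asi and Liu, 2024). Lowy (2026) determined the optimal heavy-tailed rates there, extending the single-record rates of Asi et al. (2024).

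Messages, transactions and group photographs belong to several people at once. The sets to be hidden then overlap, and in general no useful partition into batches respects them. Ganesh et al. (2025) study this model with a public ownership pattern and limit the number of records per user. Aden-Ali et al. (2026) also protect the pattern. For i.i.d. records with two owners and Lipschitz losses, they prove excess risk $\tilde O(1/\sqrt n+k\rho)$, and they leave more owners open. Neither approach exploits cancellation.

Cancellation has been used for scalar statistics on complete graphs and hypergraphs, namely the density of a random graph (Borgs et al., 2018; Sealfon and Ullman, 2019) and U-statistics (Chaudhuri et al., 2024). For one scalar query, the black-box mechanisms of Linder et al. (2025) adapt to the effect of deleting a few users, at superpolynomial cost. These works do not give rates for (1), which involves many adaptive vector queries. This leads to our question: *can overlapping batches all be clipped at once, at the price of disjoint ones?*

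We show that they can. Our results are as follows, and Table 1 compares them with earlier work.

- We extend averaged clipping to an arbitrary family of overlapping batches. The estimator returns the plain average on typical data and has sensitivity $\tilde O(\sqrt k/n)$ for bounded gradients (Theorem 1).
- For at most $r$ owners per record, we give an estimator that runs in polynomial time for fixed $r$. It is based on inclusion–exclusion and fractional matchings (Theorem 2). Privacy needs no promise about the data or the ownership pattern (Theorem 3).
- We prove excess risk bounds under bounded variance (Theorem 4) and under higher moments, including bounded gradients (Theorem 5). With the first estimator they match the lower bounds for disjoint users up to logarithms.

**Table 1.** Excess risk, omitting logarithms and scale parameters. In the last row $\Lambda=(r\log(1/\delta)/\epsilon)^{O(r)}$.

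| Reference | Protected unit | Gradients | Risk bound |
|---|---|---|---|
| Jin et al. (2022) | one record | bounded variance | $\rho^{2/7}$ |
| Lowy (2026) | disjoint users | $p$-th moment | $n^{-1/2}+\sqrt k\rho+\rho^{1-1/p}$ |
| Aden-Ali et al. (2026) | users, two per record | bounded | $n^{-1/2}+k\rho$ |
| This work | users, any overlap | bounded variance | $\sqrt\rho+\sqrt k\rho$ |
| This work | users, any overlap | $p$-th moment, $p\le\infty$ | $n^{-1/2}+\sqrt k\rho+\rho^{1-1/p}$ |
| This work, polynomial time | users, $r$ per record | either | as above, with $\Lambda\rho$ for $\rho$ |

## 2 Preliminaries

### 2.1 Settings

The set $\mathcal X$ is compact and convex with diameter at most $R$. The function $f$ is convex with minimizer $x^*$. We can evaluate $\nabla f(x,\xi)$, whose mean $\nabla f(x)$ is a subgradient of $f$ at $x$. For vectors and scalars, write $\mathrm{clip}(y,\lambda)=\min\{1,\lambda/\|y\|_2\}\,y$. We work under either of two assumptions.

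**Assumption 1** (Bounded variance). For all $x\in\mathcal X$, $\|\nabla f(x)\|_2\le G$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|_2^2\le\sigma^2$.

The $L$-smooth setting of Jin et al. satisfies this with $G=LR$, when $\mathcal X$ is a ball containing the unconstrained minimizer. We require neither smoothness nor convexity of the individual losses.

**Assumption 2** (Lipschitz moments). Each $f(\cdot,\xi)$ is convex, with subgradients $\nabla f(x,\xi)$ of norm at most a known $\ell(\xi)$. Moreover $\|\ell\|_{L^2}\le\sigma$ and $\|\ell\|_{L^p}\le G_p$ for some $p\in[2,\infty]$.

### 2.2 Differential privacy

A dataset $D$ is a finite multiset of records $(A_i,\xi_i)$, where the nonempty set $A_i\subseteq[U]$ lists the owners. For $S\subseteq[U]$, let $I(S)=\{i:A_i\cap S\ne\emptyset\}$. We write $D\setminus S$ for the dataset with these records deleted.

**Definition 1** (Privacy for shared records). Datasets are neighbors, $D\sim D'$, if $D\setminus\{u\}=D'\setminus\{u\}$ for some user $u$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all $D\sim D'$ and all events $E$.

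Thus the values, number and co-owners of a user's records may all change. The numbers $n,k,r,U$ are public tuning parameters, and privacy must hold whether or not the data agree with them.

Accuracy is claimed for *conforming* data. This means $n$ records with fixed owner sets and i.i.d. values $\xi_i$, where every user owns at most $k$ records. For the polynomial-time method it also means $|A_i|\le r$.

We assume $0<\epsilon\le1$ and $0<\delta\le1/n$, and set
$$s=2+\lceil 4\epsilon^{-1}\ln(3/\delta)\rceil.$$
The notation $\tilde O$ hides powers of $\log(ndU/\delta)$ and, for the polynomial-time method, powers of $r$.

## 3 Mean estimation oracle with overlapping batches

In this section a record is a pair $(A_i,g_i)$ with $g_i\in\mathbb R^d$, and $\bar g$ is the average of the $g_i$.

### 3.1 Limits of direct clipping

Suppose there is one record for each pair of users. A batch of $m$ records meets at least $\sqrt{2m}$ users. Some user is therefore touched with probability $\Omega(\sqrt{m/n})$, and this replaces the sampling rate $m/n$ in the noise calibration of AClip. At the natural clipping level $\sigma/\sqrt m$, the resulting noise term is at least of order $\sigma\sqrt{d/n}/\epsilon$ for every $m$.

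Clipping each user's sum separately does not help either. One user can move each of $k$ other sums slightly, and these moves add up.

We instead build estimators that come with a score for the propose-test-release method of Dwork and Lei (2009).

**Definition 2** (Certified estimator). A map $D\mapsto(\mathrm{sc}(D),\hat g(D))\in\{0,\dots,s\}\times\mathbb R^d$ is *$\Delta$-certified* if, for all $D\sim D'$:

1. the two scores differ by at most one;
2. if both scores are below $s$, then $\|\hat g(D)-\hat g(D')\|_2\le\Delta$.

It is *exact* on $D$ if it returns $(0,\bar g)$.

### 3.2 An estimator for arbitrary overlap

For a real function $F$ of datasets and $\kappa>0$, define
$$\mathrm{OClip}_\kappa F(D)=\min_{S\subseteq[U]}\ \max_{T\subseteq[U]}\ \Big\{F\big(D\setminus(S\cup T)\big)+\kappa|S|-\kappa|T|\Big\}.\tag{2}$$
If $F$ is a sum and users are disjoint, (2) separates over users. It then equals the sum of their totals, each clipped at $\kappa$, which is averaged clipping. In general (2) composes the two envelopes of McShane (1934) along deletions. Related filters appear in Linder et al. (2025).

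**Lemma 1.** *The values of $\mathrm{OClip}_\kappa F$ on neighbors differ by at most $2\kappa$. If $|F(D\setminus S)-F(D)|\le\kappa|S|$ for all $S$, then $\mathrm{OClip}_\kappa F(D)=F(D)$.*

*Proof.* Let $D\setminus\{u\}=D'\setminus\{u\}$, let $S'$ be optimal for $D'$, and put $S=S'\cup\{u\}$. For any $T$, put $T'=T\cup\{u\}$. Then $D\setminus(S\cup T)=D'\setminus(S'\cup T')$ and $|S|-|T|\le|S'|-|T'|+2$. This and symmetry give the first claim. For the second, take $S=\emptyset$ for the upper bound and $T=\emptyset$ for the lower bound. ∎

The correct center for clipping is unknown, so we integrate over all centers. Fix $\lambda,\tau>0$ and an orthonormal basis $v_1,\dots,v_d$, and put $\kappa=2\tau/\sqrt d$. For a coordinate $j$, let $a_i=\langle v_j,g_i\rangle$ and define
$$F_c(D)=\mathrm{clip}\Big(\sum_i(a_i-c),\,4s\kappa\Big),\qquad \Psi_c=\mathrm{OClip}_\kappa F_c(D),$$
$$\hat a_j=\frac1{4s\kappa}\int_{-B}^{B}\mathrm{clip}(\Psi_c,2s\kappa)\,dc,\qquad B=\lambda+\frac{2s\kappa}{n}.$$
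Let $L_t$ be the Lebesgue measure of $\{c\in\mathbb R:|\Psi_c|<2(2s-t)\kappa\}$. The score of coordinate $j$ is the largest $t\in\{1,\dots,s\}$ with $L_t>8s\kappa/n$, or zero if there is none. The estimator returns the largest coordinate score and $\hat g=\sum_j\hat a_jv_j$.

**Theorem 1** (Arbitrary overlap). *For every basis, this estimator is $(16\tau/n)$-certified and can be computed in time $\mathrm{poly}(|D|,d)\,U^{O(s)}$. It is exact on $D$ if $|D|\ge n\ge8sk$, every user owns at most $k$ records, all $\|g_i\|_2\le\lambda$, and*
$$\Big|\Big\langle v_j,\sum_{i\in I(S)}(g_i-\bar g)\Big\rangle\Big|\le\frac{|S|\,\tau}{\sqrt d}\qquad\text{for all }j\text{ and all }|S|\le8s.\tag{3}$$

*Proof.* For $D\sim D'$, Lemma 1 gives $L_{t-1}(D')\ge L_t(D)$, so the scores differ by at most one.

Suppose both scores are below $s$. The two integrands defining $\hat a_j$ differ by at most $2\kappa$. They agree unless $|\Psi_c|<2s\kappa$ for one of the datasets, which happens on a set of measure at most $16s\kappa/n$. Hence $\hat a_j$ changes by at most $8\kappa/n$, and $\hat g$ by at most $16\tau/n$.

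For exactness, fix $c$ and $S$ with $|S|\le8s$. Put $\phi=|I(S)|/|D|\le k|S|/n$ and $w=|D|(\bar a-c)$. Then
$$\sum_{i\notin I(S)}(a_i-c)=(1-\phi)w-\sum_{i\in I(S)}(a_i-\bar a).$$
We have $|\mathrm{clip}((1-\phi)w,M)-\mathrm{clip}(w,M)|\le\phi M$ for every $M>0$. With (3), this gives
$$|F_c(D\setminus S)-F_c(D)|\le4s\kappa\phi+\kappa|S|/2\le\kappa|S|.$$
For $|S|>8s$ the bound $\kappa|S|$ is automatic.

Lemma 1 now yields $\Psi_c=\mathrm{clip}(|D|(\bar a-c),4s\kappa)$ for every $c$. Thus $L_t\le8s\kappa/n$ and the score is zero. The integrand is odd about $\bar a\in[-\lambda,\lambda]$ and saturates within distance $2s\kappa/n$ of it, so $\hat a_j=\bar a$.

Finally, sets larger than $8s$ are never optimal in (2), because $|F_c|\le4s\kappa$. So $\Psi_c$ is a min–max of $U^{O(s)}$ functions of $c$, each with at most three linear pieces. This gives the running time. ∎

### 3.3 A polynomial-time estimator

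Discard all records with more than $r$ owners, which preserves the neighbor relation. We now examine intersections of batches instead of unions. For $J\subseteq[U]$, let
$$y_J(D)=\sum_{i:\,J\subseteq A_i}(g_i,1)\in\mathbb R^{d+1}.$$
At most $2^r|D|$ of these vectors are nonzero.

Counting the abnormally large $y_J$ does not give a stable score, since one user can create or conceal many of them. We therefore assess $J$ only after deleting a few users who account for the abnormal supersets of $J$.

For a set family $\mathcal H$, let $\nu^*(\mathcal H)$ be its fractional matching number. This is the largest total of nonnegative weights on its members such that each element carries weight at most one.

**Cleaning procedure.** Fix a norm $\|\cdot\|$ on $\mathbb R^{d+1}$. Put $q=24rs^2$, $\Gamma_j=4sq^{r-j}$ and $\Lambda_r=q^r$. For sets $J$ of size $r,r-1,\dots,0$ in this order, define:

1. $\mathcal H_t(J)=\{K\setminus J:\ K\supsetneq J,\ |K|\le r,\ b(K)\ge t\}$ for $t=1,\dots,s$.
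2. $H(J)$, the largest such $t$ with $\nu^*(\mathcal H_t(J))\ge t$, or zero if there is none.
3. $S_J$, the union of a maximal collection of disjoint members of $\mathcal H_s(J)$, chosen by a fixed rule.
4. $\hat y_J=y_J(D\setminus S_J)$.
5. For $J\ne\emptyset$, $\;b(J)=\min\big\{s,\ \max\{H(J),\lfloor2s\|\hat y_J\|/\Gamma_{|J|}\rfloor\}\big\}$.

The procedure returns $H(\emptyset)$ and $\hat y_\emptyset$.

**Lemma 2** (Cleaning).

*(a) Run the procedure on $D\sim D'$ with norms $\|\cdot\|$ and $\|\cdot\|'$, each at most $1+\frac1{4s}$ times the other. Then $|H(\emptyset)-H'(\emptyset)|\le1$. If both values are below $s$, then $\hat y_\emptyset-\hat y'_\emptyset$ has size at most $\Lambda_r$ in both norms.*

*(b) If $\|y_J(D)\|\le1$ for all $J\neq\emptyset$, the output is $(0,y_\emptyset(D))$.*

*Proof.* Say that $S$ *cleans* $J$ if $S\cap J=\emptyset$, $|S|<rs$, and $\|y_K(D\setminus S)\|\le\Gamma_{|K|}$ for all $K\supsetneq J$ with $|K|\le r$.

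Suppose $S$ cleans $J$, and let $T$ be disjoint from $J$ with $|T|\le rs$. Inclusion–exclusion gives
$$y_J(D\setminus(S\cup T))=\sum_{T'\subseteq T}(-1)^{|T'|}y_{J\cup T'}(D\setminus S).$$
Terms with $|J\cup T'|>r$ vanish. Therefore
$$\|y_J(D\setminus(S\cup T))-y_J(D\setminus S)\|\le\Gamma_{|J|}\sum_{i\ge1}\Big(\frac{rs}{q}\Big)^i\le\frac{\Gamma_{|J|}}{12s}.\tag{4}$$

*Step 1: if $H(J)<s$, then $S_J$ cleans $J$.* Since $\nu^*(\mathcal H_s(J))<s$, we have $|S_J|\le r(s-1)$. Also $S_J\cap J=\emptyset$. We bound $y_K(D\setminus S_J)$ by downward induction on $|J|$ and, for fixed $J$, downward induction on $|K|$.

If $K$ meets $S_J$, this vector is zero. Otherwise maximality gives $b(K)<s$, so $H(K)<s$ and $\|\hat y_K\|<\Gamma_{|K|}/2$. The outer induction shows that $S_K$ cleans $K$, and the inner induction shows that $S_J$ cleans $K$. By (4), both $\hat y_K$ and $y_K(D\setminus S_J)$ lie within $\Gamma_{|K|}/(12s)$ of $y_K(D\setminus(S_J\cup S_K))$. Hence $\|y_K(D\setminus S_J)\|\le\Gamma_{|K|}$.

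*Step 2: comparison of neighbors.* Let $D\setminus\{u\}=D'\setminus\{u\}$. We prove the following for all $J\not\ni u$, by downward induction on $|J|$:

- (i) $|H(J)-H'(J)|\le1$.
- (ii) If both are below $s$, then $\hat y_J-\hat y'_J$ has size at most $\Gamma_{|J|}/(4s)$ in both norms.
- (iii) If $J\ne\emptyset$, then $|b(J)-b'(J)|\le1$.

For (i), let $H(J)=t\ge2$. By (iii) for larger sets, every member of $\mathcal H_t(J)$ that avoids $u$ lies in $\mathcal H'_{t-1}(J)$. The members containing $u$ carry weight at most one in any fractional matching. So $H'(J)\ge t-1$, and symmetry gives (i).

For (ii), let $Z=S_J\cup S'_J\cup\{u\}$, so that $D\setminus Z=D'\setminus Z$. By Step 1 and (4), each of $\hat y_J,\hat y'_J$ lies within $\Gamma_{|J|}/(12s)$ of $y_J(D\setminus Z)$ in its own norm. The norms differ by a factor of at most two, which gives (ii).

For (iii), if $H(J)$ or $H'(J)$ equals $s$, then both $b$-values lie in $\{s-1,s\}$. Otherwise put $\beta=2s\|\hat y_J\|/\Gamma_{|J|}$ and $\beta'=2s\|\hat y'_J\|'/\Gamma_{|J|}$. By (ii), $\beta'\le(1+\frac1{4s})\beta+\frac12$. Hence $\min\{s,\beta'\}\le\min\{s,\beta\}+1$. With (i) and symmetry, this gives (iii).

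Taking $J=\emptyset$ proves (a). For (b), note that $\Gamma_j\ge4s$. Downward induction then shows that all $b(J)$ vanish and all families $\mathcal H_t(J)$ are empty. ∎

It remains to find the center. Let $\tau\ge\lambda$, $P=\lceil\log_2k\rceil$, $\tau_l=2^{P-l}\tau$ and $c_0=0$. In rounds $l=0,\dots,P$, run the procedure with the norm
$$\|(y,m)\|=\max\big\{\|y-mc_l\|_2/\tau_l,\ |m|/k\big\}.$$
Write $H_l$ and $(y_l,m_l)$ for its output. Set $c_{l+1}=y_l/\max\{m_l,1\}$ and
$$\mathrm{sc}_l=\min\Big\{s,\ \Big\lfloor\max\Big\{H_l,\ \frac{n-m_l}{\Lambda_rk},\ s\Big(\frac{k\|c_{l+1}-c_l\|_2}{\tau_l}-1\Big)\Big\}\Big\rfloor\Big\}.\tag{5}$$
The estimator returns $\max_l\mathrm{sc}_l$ and $c_{P+1}$.

**Theorem 2** (At most $r$ owners). *If $n\ge32s\Lambda_rk$, this estimator is $(4\Lambda_r\tau/n)$-certified and runs in time $\mathrm{poly}(2^r,|D|,d,s,\log k)$. It is exact on $D$ if $|D|\ge n$, all $|A_i|\le r$, every user owns at most $k$ records, all $\|g_i\|_2\le\lambda$, and*
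$$\Big\|\sum_{i:\,J\subseteq A_i}(g_i-\bar g)\Big\|_2\le\tau\qquad\text{for all }J\ne\emptyset.\tag{6}$$

*Proof.* See Appendix A.1. ∎

On such inputs no linear program is solved, and the estimator uses $\tilde O(2^r|D|d)$ operations.

## 4 Convergence of algorithms for DP-SCO

Let $g(x,\xi)$ be a truncation of $\nabla f(x,\xi)$ with norm at most $\lambda$ and total variance at most $\sigma^2$. We specify it in Sections 4.1 and 4.2.

**Algorithm 1** (Private descent with overlapping clipping).
Input: data, $x^0\in\mathcal X$, a $\Delta$-certified estimator, and parameters $N,\gamma,\hat\sigma$.

1. For $t=0,\dots,N-1$:
   - Apply the estimator to $\{(A_i,g(x^t,\xi_i))\}_i$ to obtain $(\mathrm{sc}_t,\hat g_t)$. If it needs a basis, draw a fresh uniformly random one.
   - Set $x^{t+1}=\mathrm{Proj}_{\mathcal X}(x^t-\gamma(\hat g_t+z^t))$, where $z^t\sim\mathcal N(0,\hat\sigma^2I_d)$.
2. Draw $Z\sim\mathrm{Laplace}(2/\epsilon)$. If $\max_t\mathrm{sc}_t+Z\le s/2$, return $x^{priv}=\frac1N\sum_{t<N}x^t$. Otherwise return $x^{priv}=x^0$.

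**Theorem 3** (Privacy guarantee). *If $\hat\sigma=4\Delta\sqrt{N\ln(2/\delta)}/\epsilon$, then Algorithm 1 is $(\epsilon,\delta)$-DP in the sense of Definition 1.*

*Proof.* Fix the bases, neighbors $D\sim D'$ and an output event $E$. Let $\pi,\pi'$ be the densities of the sequence of noisy gradients. Define a third density $\pi''$ as follows. At each step it uses the estimate from $D'$ if both current scores are below $s$, and the estimate from $D$ otherwise.

The conditional means under $\pi$ and $\pi''$ always differ by at most $\Delta$. Put $\vartheta=N\Delta^2/(2\hat\sigma^2)$. By adaptive Gaussian composition (Bun and Steinke, 2016), the two laws are $(\vartheta+2\sqrt{\vartheta\ln(2/\delta)},\,\delta/2)$-indistinguishable. The first parameter is at most $\epsilon/2$.

Let $w,w'\in[0,1]$ be the conditional probabilities of $E$ given the sequence, under $D$ and $D'$. The maximal scores differ by at most one, so $w\le e^{\epsilon/2}w'$. Hence
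$$\int\pi w\le e^\epsilon\int\pi''w'+\delta/2 .$$

On sequences where all scores of both datasets are below $s$, we have $\pi''=\pi'$. The remaining sequences therefore have equal mass under these two laws. On them the maximal score of $D'$ is at least $s-1$, so the test passes with probability at most $\frac12e^{-\epsilon(s-2)/4}\le\delta/6$. There $w'$ stays in a fixed interval of length $\delta/6$.

It follows that $\int\pi''w'\le\int\pi'w'+\delta/6$. Since $e^\epsilon/6<1/2$, the claim follows. ∎

We consider two versions of the algorithm:

- The *general version* uses Theorem 1, with $\Lambda=1$ and $W=U+n$.
- The *polynomial-time version* uses Theorem 2, with $\Lambda=(24rs^2)^r$ and $W=2^rn$.

In both we assume $n\ge32s\Lambda k$, take $\hat\sigma$ from Theorem 3, and set
$$N=n^2,\qquad h=\Big\lceil\ln\frac{8WNd}{\delta}\Big\rceil,\qquad \tau=84(\sigma\sqrt k+\lambda)h^{3/2},\qquad \Delta=\frac{16\Lambda\tau}{n},$$
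$$\bar\rho=\Lambda\rho,\qquad\bar\sigma=\hat\sigma\sqrt{d/N}=\tilde O\big((\sigma\sqrt k+\lambda)\bar\rho\big),\qquad\gamma=\frac{R}{N(\bar\sigma+\sigma/\sqrt n)}.\tag{7}$$

Although the records are reused at every step, the estimator remains exact throughout a typical run.

**Lemma 3.** *On conforming data, with probability at least $1-\delta$, Algorithm 1 returns the average $\bar x$ of the iterates $x^0,\dots,x^{N-1}$ of*
$$x^{t+1}=\mathrm{Proj}_{\mathcal X}\big(x^t-\gamma(\bar g(x^t)+z^t)\big),\qquad\bar g(x)=\frac1n\sum_ig(x,\xi_i),\tag{8}$$
*driven by the same noise.*

*Proof.* See Appendix A.2. ∎

### 4.1 Bounded-variance case

**Theorem 4** (Bounded variance). *Under Assumption 1, take $\lambda=G+\sigma/\sqrt{\bar\rho}$ and $g(x,\xi)=\mathrm{clip}(\nabla f(x,\xi),\lambda)$. On conforming data, both versions satisfy*
$$\mathbb Ef(x^{priv})-f(x^*)\le\tilde O\Big(R\big(\sigma\sqrt{\bar\rho}+\sigma\sqrt k\,\bar\rho+G\bar\rho\big)\Big).$$

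*Proof.* See Appendix A.3. ∎

**Remark 1.** For the general version and $k\le n\epsilon/\sqrt d$, the second term is at most the first. So, given $n\ge32sk$, every user is protected at the optimal single-record rate $\sigma R\sqrt\rho$, up to logarithms and the term $GR\rho$. This holds however the users overlap.

### 4.2 Lipschitz and higher-moment case

**Theorem 5** (Higher moments). *Under Assumption 2, take $\lambda=G_p\bar\rho^{-1/p}$ and $g(x,\xi)=\nabla f(x,\xi)\mathbb 1\{\ell(\xi)\le\lambda\}$. On conforming data, both versions satisfy*
$$\mathbb Ef(x^{priv})-f(x^*)\le\tilde O\Big(R\Big(\frac\sigma{\sqrt n}+\sigma\sqrt k\,\bar\rho+G_p\bar\rho^{\,1-1/p}\Big)\Big).$$

*Proof.* See Appendix A.4. ∎

**Remark 2** (Comparison). For $1$-Lipschitz losses and $R=1$, the general version gives $\tilde O(n^{-1/2}+\sqrt k\rho)$. This improves the privacy term of Aden-Ali et al. (2026) by a factor $\sqrt k$, up to logarithms, and allows any number of owners. For fixed $r$ and $\epsilon$, the polynomial-time version has the same rate. When $n<32sk$, their bound is trivial up to logarithms.

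**Remark 3** (Optimality). Disjoint users with $k$ records each are a special case of our model. For them, with finite $p$, $\sigma\le G_p$ and sufficiently small inverse-polynomial $\delta$, Lowy (2026) proves the lower bound
$$\tilde\Omega\Big(R\min\Big\{\sigma,\ \frac\sigma{\sqrt n}+\sigma\sqrt k\rho+\min\{\sigma\sqrt\rho,\,G_p\rho^{1-1/p}\}\Big\}\Big).$$
The bound $\sigma R$ holds for any output. Beyond that, the general version of Theorem 5 matches the lower bound when run with the better of the exponents $2$ and $p$. The case $p=2$ shows that the general version of Theorem 4 is optimal for $G=\sigma$. For bounded gradients the matching lower bound is due to Levy et al. (2021).

**Remark 4** (Dependence on $U$). Some dependence on the number of users is necessary. Let every $k$-subset of the records be the holding of one user. Take $\epsilon=1$, $\delta\le0.1$ and $f(x,\xi)=\xi x$ on $[-1,1]$, where $\xi\in\{\pm1\}$ has mean $\pm k/(20n)$.

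The two samples can be coupled to differ in $k/20$ records on average, so they are neighbors with probability at least $0.95$. Any private algorithm then picks the wrong sign with probability at least $0.85/(1+e)$ under one of the two laws. Its risk is $\Omega(k/n)$, far above $n^{-1/2}+\sqrt k/n$ when $k\gg\sqrt n$.

## 5 Conclusions

The saving that averaged clipping obtains on disjoint batches is available for arbitrary overlapping ones, at a cost polylogarithmic in the number of batches. This determines the worst-case rate of DP-SCO with shared i.i.d. records, for both bounded and heavy-tailed gradients.

Several limitations remain. Our risk bounds are in expectation, and we report no experiments. The polynomial-time version loses a factor $\Lambda$, and we do not know whether this is avoidable for small $\epsilon$. Our algorithm may also abstain when many users own far more than $k$ records. It therefore does not provide a hypergraph analogue of the degree projection of Aden-Ali et al. (2026).

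## Appendix A Missing proofs

### A.1 Proof of Theorem 2

Write $\Lambda=\Lambda_r$ and let $D\sim D'$. We show by induction that, as long as all scores before round $l$ are below $s$ for both datasets,
$$\|c_l-c'_l\|_2\le8\Lambda\tau_l/n.\tag{9}$$
This holds for $l=0$. Given (9), each norm in round $l$ is at most $1+k\|c_l-c_l'\|_2/\tau_l\le1+\frac1{4s}$ times the other. So Lemma 2(a) applies.

If $H_l$ or $H_l'$ equals $s$, then both round scores lie in $\{s-1,s\}$. If both round scores equal $s$, they agree. In the remaining case $H_l,H'_l<s$, and by symmetry we may assume $\mathrm{sc}_l<s$. Then (5) gives $m_l>n-s\Lambda k$ and $\|c_{l+1}-c_l\|_2<2\tau_l/k$. Lemma 2(a) gives
$$|m_l'-m_l|\le\Lambda k,\qquad\|(y'_l-y_l)-(m'_l-m_l)c_l\|_2\le\Lambda\tau_l.$$
In particular $m_l,m'_l\ge3n/4$, and
$$\|c'_{l+1}-c_{l+1}\|_2=\frac{\|(y'_l-y_l)-(m'_l-m_l)c_{l+1}\|_2}{m'_l}\le\frac{3\Lambda\tau_l}{3n/4}=\frac{4\Lambda\tau_l}{n}.$$
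This is (9) for $l+1$. The three entries of the maximum in (5) change by at most $1$, $1$ and $12s\Lambda k/n\le1$. So the round scores differ by at most one.

If some round score equals $s$, then at the first such round the other is at least $s-1$. Otherwise the comparison above holds in every round. In both cases the final scores differ by at most one. In the second case we also get $\|c_{P+1}-c'_{P+1}\|_2\le4\Lambda\tau/n$.

For exactness, note that $\tau_0\ge k\lambda$. Lemma 2(b) therefore applies in round $0$ and gives $c_1=\bar g$ and $\mathrm{sc}_0=0$. By (6), it applies in every later round with $c_l=\bar g$, and all scores are zero.

A set $J$ contained in no $A_i$ has $b(J)=0$ and can be skipped. Each round thus handles at most $2^r|D|$ sets, with at most $s$ linear programs each. ∎

### A.2 Proof of Lemma 3

We analyze the process (8), together with independent uniform bases $v^t$. For the polynomial-time version these bases serve only in the analysis. Put $\mu(x)=\mathbb Eg(x,\xi)$ and $Y_I(x)=\sum_{i\in I}(g(x,\xi_i)-\mu(x))$.

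**Step 1: change of measure.** Let $\mathbb P$ be the joint law of the data, bases and noisy gradients under (8). Let $\mathbb Q_I$ be their law when $\bar g$ is replaced by $\bar g-Y_I/n$. Under $\mathbb Q_I$, the iterates are independent of $\xi_I=(\xi_i)_{i\in I}$ and of the bases.

Suppose an event $\mathcal E(x,\xi_I,v)$ has probability at most $p_0$ for each fixed $x$. Let $\zeta$ be the first $t<N$ with $\|Y_I(x^t)\|_2>M$, or $N$ if there is none. We claim that
$$\mathbb P\big(\mathcal E(x^t,\xi_I,v^t)\text{ for some }t\le\min\{\zeta,N-1\}\big)\le\sqrt{Np_0}\,\exp\Big(\frac{NM^2}{2n^2\hat\sigma^2}\Big).\tag{10}$$
This event is determined by the data, the bases and the noisy gradients before step $\zeta$. Its $\mathbb Q_I$-probability is at most $Np_0$. The likelihood ratio up to $\zeta$ is a product of Gaussian factors. Under $\mathbb Q_I$, the factor at step $t<\zeta$ has conditional second moment
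$$\exp\big(\|Y_I(x^t)\|_2^2/(n\hat\sigma)^2\big)\le\exp\big(M^2/(n\hat\sigma)^2\big).$$
Cauchy–Schwarz gives (10).

**Step 2: concentration at a fixed point.** Let $v$ be a uniform unit vector. Put $y=g(x,\xi)-\mu(x)$, $a=\langle v,y\rangle$ and $b_0=2\lambda\sqrt{h/d}$. For fixed $\xi$, the even moments of $a$ are at most those of $\mathcal N(0,\|y\|_2^2/d)$. Since $\|y\|_2\le2\lambda$,
$$\|a^2\|_{L^{2h}(v)}\le4h\|y\|_2^2/d,\qquad\|e^{|a|/b_0}\|_{L^{2h}(v)}\le\sqrt2\,e.$$
By the inequalities of Minkowski and Hölder, $V(x,v)=\mathbb E_\xi[a^2e^{|a|/b_0}]$ has $L^h(v)$-norm at most $4\sqrt2\,e\,h\sigma^2/d$. Call $(x,v)$ *regular* if $V(x,v)\le42h\sigma^2/d$. By Markov's inequality, regularity fails with probability at most $e^{-h}$.

Put $\alpha=\sigma\sqrt k+\lambda$ and $\theta=\sqrt d/(7\alpha\sqrt h)$, so that $\theta\le1/b_0$. For a regular pair, the inequality $e^t\le1+t+\frac{t^2}2e^{|t|}$ gives
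$$\mathbb E_\xi e^{\pm\theta a}\le e^{\theta^2V/2}\le e^{1/(2k)}.$$
Also $\theta\tau/(3\sqrt d)=4h$. So for $|I|\le wk$, Chernoff's bound gives
$$\mathbb P_{\xi_I}\Big(|\langle v,Y_I(x)\rangle|>\frac{w\tau}{3\sqrt d}\Big)\le2e^{-w(4h-1/2)}.\tag{11}$$

**Step 3: union bound.** For the general version, let $\mathcal I_w=\{I(S):|S|=w\}$ for $1\le w\le8s$. For the polynomial-time version, let $\mathcal I_1$ consist of the index sets in (6), with the other families empty. In both cases add to $\mathcal I_1$ a partition of $[n]$ into at most $2n/k$ blocks of size at most $k$. Then $|\mathcal I_w|\le(2W)^w$, and each member of $\mathcal I_w$ has at most $wk$ elements.

We show that, with probability at least $1-\delta/4$,
$$|\langle v^t_j,Y_I(x^t)\rangle|\le\frac{w\tau}{3\sqrt d}\qquad\text{for all }t<N,\ j\le d,\ w,\ I\in\mathcal I_w.\tag{12}$$
Each basis is independent of the iterates. So all pairs $(x^t,v_j^t)$ are regular except with probability $Nde^{-h}\le\delta/8$.

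Fix $I\in\mathcal I_w$. Before its first violation of (12), we have $\|Y_I(x^t)\|_2\le w\tau/3$. Apply (10) with $M=w\tau/3$, taking $\mathcal E$ to be a violation in some regular direction. By (11), we may take $p_0=2de^{-w(4h-1/2)}$.

Since $s\le8\ln(2/\delta)/\epsilon$, our parameters satisfy $n^2\hat\sigma^2\ge8sN\tau^2$. The exponential in (10) is therefore at most $e^{w/2}$. Summing over all $I$ gives a failure probability of at most
$$\sqrt{2Nd}\,\sum_{w\ge1}\big(2We^{3/4-2h}\big)^w\le\delta/8.$$
This proves the claim about (12).

Summing (12) over the blocks gives $|\langle v_j^t,\bar g(x^t)-\mu(x^t)\rangle|\le2\tau/(3k\sqrt d)$. Hence, for $I\in\mathcal I_w$,
$$\Big|\Big\langle v_j^t,\sum_{i\in I}\big(g(x^t,\xi_i)-\bar g(x^t)\big)\Big\rangle\Big|\le\frac{w\tau}{\sqrt d}.$$
This is (3) for the general version, and it implies (6) for the other. By induction on $t$, Algorithm 1 follows (8) and all its scores are zero. The final test then fails with probability at most $\delta/6$. ∎

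### A.3 Proof of Theorem 4

Put $\eta=\gamma N$. Our parameters give $d\hat\sigma^2=N\bar\sigma^2\ge\lambda^2$. Expanding $\|x^{t+1}-x^*\|_2^2$ in (8) and summing yields
$$\frac1N\sum_{t<N}\mathbb E\langle\bar g(x^t),x^t-x^*\rangle\le\frac{R^2}{2\eta}+\frac\gamma2(\lambda^2+d\hat\sigma^2)\le\frac{R^2}{2\eta}+\eta\bar\sigma^2.\tag{13}$$

Clipping is $1$-Lipschitz, so $g$ has variance at most $\sigma^2$. Using $(a-c)_+\le a^2/(4c)$, its bias satisfies
$$\|\mu(x)-\nabla f(x)\|_2\le\mathbb E\big(\|\nabla f(x,\xi)-\nabla f(x)\|_2-\sigma/\sqrt{\bar\rho}\,\big)_+\le\sigma\sqrt{\bar\rho}/4.$$

To pass from $\bar g$ to $\mu$, we bound the influence of a record through its variance, an idea of Feldman and Steinke (2018). Fix $i$ and $t$. Let $\mathbb Q=\mathbb Q_{\{i\}}$ and
$$\varphi=\langle g(x^t,\xi_i)-\mu(x^t),\,x^t-x^*\rangle.$$
Then $|\varphi|\le2\lambda R$. Independence under $\mathbb Q$ gives $\mathbb E_{\mathbb Q}\varphi=0$ and $\mathbb E_{\mathbb Q}\varphi^2\le\sigma^2R^2$.

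Let $\pi_P,\pi_Q$ be densities of $\mathbb P,\mathbb Q$. By the chain rule for relative entropy,
$$\iota:=\int(\sqrt{\pi_P}-\sqrt{\pi_Q})^2\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{N\sigma^2}{2n^2\hat\sigma^2}\le\frac{\sigma^2}{2\lambda^2}.$$
Write $\pi_P-\pi_Q=(\sqrt{\pi_P}-\sqrt{\pi_Q})^2+2\sqrt{\pi_Q}(\sqrt{\pi_P}-\sqrt{\pi_Q})$. Cauchy–Schwarz then gives
$$|\mathbb E_{\mathbb P}\varphi|\le2\lambda R\iota+2\sigma R\sqrt\iota\le(1+\sqrt2)R\sigma^2/\lambda\le2.5\,\sigma R\sqrt{\bar\rho}.$$

Average over $i$ and $t$, and use (13) and the convexity of $f$. This gives
$$\mathbb Ef(\bar x)-f(x^*)\le\frac{R^2}{2\eta}+\eta\bar\sigma^2+3\sigma R\sqrt{\bar\rho}.$$
By Lemma 3, replacing $\bar x$ with $x^{priv}$ costs at most $\delta GR\le GR\bar\rho$. Substituting (7) and using $1/n\le\bar\rho$ completes the proof. ∎

### A.4 Proof of Theorem 5

Let $\tilde f(x,\xi)=f(x,\xi)\mathbb 1\{\ell(\xi)\le\lambda\}$. This loss is convex with subgradient $g$. Let $\tilde f$ and $\hat f$ be its population and empirical means. The function $f-\tilde f$ is Lipschitz with constant $\mathbb E[\ell\,\mathbb 1\{\ell>\lambda\}]\le G_p\bar\rho^{\,1-1/p}$. By (13) and convexity,
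$$\mathbb E\hat f(\bar x)-\tilde f(x^*)\le\frac{R^2}{2\eta}+\eta\bar\sigma^2.$$

We bound the generalization gap by the non-smooth stability argument of Bassily et al. (2020). Replace $\xi_i$ by an independent copy $\xi_i'$ and keep the same noise. Write $\ell_i,\ell'_i$ for the two Lipschitz bounds and $\bar\ell,\bar\ell'$ for the two sample averages of $\ell$. Let $\omega_t$ be the distance between the two iterates at time $t$.

The subgradients of the common losses are monotone, so
$$\omega_{t+1}^2\le\omega_t^2+\frac{2\gamma}{n}(\ell_i+\ell_i')\,\omega_t+\gamma^2(\bar\ell+\bar\ell')^2.$$
Sum over $t$, use $\gamma\sqrt N=\eta/n$, and solve the resulting quadratic inequality for $\max_t\omega_t$:
$$\max_t\omega_t\le\frac\eta n\big(2\ell_i+2\ell'_i+\bar\ell+\bar\ell'\big).$$
By exchangeability and Cauchy–Schwarz,
$$\mathbb E[\tilde f(\bar x)-\hat f(\bar x)]\le\mathbb E\big[\ell_i\max_t\omega_t\big]\le6\eta\sigma^2/n.$$

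Altogether,
$$\mathbb Ef(\bar x)-f(x^*)\le\frac{R^2}{2\eta}+\eta\Big(\bar\sigma^2+\frac{6\sigma^2}n\Big)+RG_p\bar\rho^{\,1-1/p}.$$
Since $f$ is $\sigma$-Lipschitz, Lemma 3 shows that passing to $x^{priv}$ adds at most $\delta\sigma R$. Substituting (7) completes the proof. ∎
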